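\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[sort]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\real}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Near-Optimality among Gaussian Augmentations of Gibbs Samplers in Bayesian Penalized Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The three variable Gibbs samplers for the Bayesian fused lasso, group lasso, and sparse group lasso each use one particular representation of the posterior as a mixture of normal distributions. We bound how much can be gained by using any other. For a proper posterior with at least two observations, we prove a lower bound on the warm-start mixing time that holds for every choice of latent variable under which the regression coefficients have a normal full conditional. The choice may depend on the data. We then show that, on each such data set, the three standard samplers attain this bound up to a polylogarithmic factor. An example with $p$ covariates shows that a factor of order $\log p$ can be gained.
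\end{abstract}

\section{Introduction}

Let $y\in\real^n$ be a vector of responses and $X$ an $n\times p$ matrix of covariates. The Bayesian fused lasso and group lasso \citep{kyung} and the Bayesian sparse group lasso \citep{xu} are hierarchical models of the form
\begin{equation}\label{eq:model}
\begin{aligned}
Y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n), &\qquad \eta&\sim p(\eta),\\
\beta\mid\eta,\sigma^2&\sim N_p(0,\sigma^2\Sigma_\eta), & \sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),
\end{aligned}
\end{equation}
with $\alpha,\xi\ge0$. They are fitted by a Gibbs sampler that updates $\sigma^2$, $\eta$, and $\beta$ in turn. \citet{vats} proved that all three samplers are geometrically ergodic when $n\ge3$, whatever $p$ and $X$ may be.

The variable $\eta$ is a computational device. For the fused lasso, \citet{vats} replaced the prior $p(\eta)$ of \citet{kyung} by one that gives the intended marginal prior on $\beta$. Producing this marginal is the only requirement on $p(\eta)$. It constrains a function of $p$ variables, while $\eta$ has $2p-1$ coordinates. One could also change the form of $\Sigma_\eta$, give the normal components nonzero means, or design the mixture after seeing $(X,y)$. We call any such construction a \textit{Gaussian augmentation}. Each yields a Gibbs sampler with a normal update for $\beta$ and the same posterior for $(\beta,\sigma^2)$. How much faster than the standard sampler can the best of them be?

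We show that the gain is at most polylogarithmic, data set by data set. Suppose that $n\ge2$ and the posterior is proper, and put $\nu=n+2\alpha$. We define a number $\kappa$ from the first two posterior moments and prove the following about mixing from warm starts, that is, from initial distributions with bounded density relative to the target.
\begin{enumerate}
\item The three variable sampler of every Gaussian augmentation needs at least a constant multiple of $\kappa/\log(\nu+p)+(\nu+p)/\nu$ iterations.
\item The three standard samplers need at most a constant multiple of $\log^5(\nu+p)$ times this number.
\item For each model there are instances, with $\nu$ polynomial in $p$, on which the standard sampler needs at least a constant multiple of $\log p$ iterations and another Gaussian augmentation needs one.
\end{enumerate}
These powers of the logarithm use the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \citep{bkl}. With the earlier bound of \citet{klartag23}, the first statement loses one more logarithm and the second loses two.

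Previous convergence results for these models concern a fixed augmentation. \citet{khare} proved geometric ergodicity for the Bayesian lasso, and \citet{rs} related the autocorrelation of its $\sigma^2$ chain to $p/(n+p-2)$. \citet{rskz} and \citet{jin} kept the same $\eta$ and updated $(\beta,\sigma^2)$ as one block. \citet{lee} obtained a polynomial warm-start mixing bound for the blocked lasso sampler, and \citet{cui} treated lasso models with other log-concave likelihoods. The search for an efficient augmentation goes back to \citet{meng} and \citet{vandyk}, who optimize within families indexed by a working parameter. The link between conditional variances and convergence is due to \citet{liu}. A deterministic, one-dimensional analogue of our question, the best quadratic majorant of $|x|$, is treated by \citet{deleeuw}. We know of no earlier lower bound that covers all Gaussian augmentations of these posteriors.

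Section~\ref{sec:background} sets up notation and Section~\ref{sec:standard} describes the standard samplers. The lower bound, which is our main result, is in Section~\ref{sec:lower}. Section~\ref{sec:upper} contains the matching upper bound and the example, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

\section{Markov Chain Background}\label{sec:background}

Let $D_1,\dots,D_K$ be nonzero matrices with $p$ columns such that
\[
\Phi(\beta)=\sum_{k=1}^K\|D_k\beta\|
\]
is a norm, where $\|\cdot\|$ is the Euclidean norm. We take the likelihood and the prior on $\sigma^2$ from \eqref{eq:model}, and give $\beta$ the conditional prior density proportional to $\sigma^{-p}e^{-\Phi(\beta)/\sigma}$. Throughout we assume that
\begin{equation}\label{eq:assume}
n\ge2,\qquad\text{and either } y\ne0 \text{ or } \xi>0 .
\end{equation}
The second condition is the one under which the posterior $F$ is proper. As in \citet{park}, set $\theta=\beta/\sigma$ and $\rho=1/\sigma$. In these coordinates $F$ has the log-concave density
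\begin{equation}\label{eq:post}
f(\theta,\rho)\propto\rho^{\nu-1}\exp\left\{-\tfrac12\|\rho y-X\theta\|^2-\xi\rho^2-\Phi(\theta)\right\},\qquad\rho>0 .
\end{equation}

A \textit{Gaussian augmentation} is a distribution $\Pi$ for $(\beta,\eta,\sigma^2)$, with $\eta$ in any standard Borel space, such that $(\beta,\sigma^2)\sim F$ and the distribution of $\beta$ given $(\eta,\sigma^2)$ is normal. The mean and covariance of this normal distribution are unrestricted, and $\Pi$ may depend on the data in any way. The associated Gibbs sampler draws $\sigma^2$, $\eta$, and $\beta$ from their full conditionals in a fixed order. Our results hold for every order.

Let $P$ be the kernel of one full scan. An initial distribution $\Pi_0$ is \textit{$M$-warm} if $\Pi_0\le M\Pi$. For $M\ge1$ and $0<\epsilon<1$, the \textit{mixing time} is
\[
t_\Pi(M,\epsilon)=\min\left\{t\ge1:\ \|\Pi_0P^t-\Pi\|_{TV}\le\epsilon\text{ for all $M$-warm }\Pi_0\right\}.
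\]

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Let $\psi\ge1$ be the least number such that every log-concave random vector $w$ with a density, in dimension at most $p+1$, satisfies
\begin{equation}\label{eq:kls}
\Var\, g(w)\le\psi\,\E\left[\nabla g(w)^T\Cov(w)\nabla g(w)\right]\quad\text{for all Lipschitz } g .
\end{equation}
\citet{klartag23} proved that $\psi\le C\log(p+2)$, and \citet[Theorem 1.1]{bkl} prove that $\psi\le C$. We keep $\psi$ in our bounds so that either result can be used.

\section{The Standard Gibbs Samplers}\label{sec:standard}

Let $e_j$ be the $j$th coordinate vector, and let $I_G$ be the matrix with $I_G\beta=\beta_G$. The three models correspond to the following lists of matrices $D_k$, and $K\le2p$ in each.
\begin{itemize}
\item Fused lasso: $\lambda_1e_j^T$ for $j\le p$, and $\lambda_2(e_{j+1}-e_j)^T$ for $j<p$.
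\item Group lasso: $\lambda I_G$ for each group $G$.
\item Sparse group lasso: $\lambda_1I_G$ for each group $G$, and $\lambda_2e_j^T$ for $j\le p$.
\end{itemize}
Write $r_k=\|D_k\theta\|$. In the \textit{standard augmentation}, $\eta_1,\dots,\eta_K$ are independent given $(\beta,\sigma^2)$, and $\eta_k$ has the density $q_{r_k}$, where
\begin{equation}\label{eq:ig}
q_r(x)=(2\pi)^{-1/2}x^{-3/2}\exp\left\{r-\frac1{2x}-\frac{r^2x}2\right\},\qquad x>0 .
\end{equation}
This is the Inverse-Gaussian density with mean $1/r$, variance $1/r^3$, and Laplace transform $\exp\{r-\sqrt{r^2+2t}\}$. With $A_\eta=X^TX+\sum_k\eta_kD_k^TD_k$, the other full conditionals are
\begin{align*}
\beta\mid\eta,\sigma^2&\sim N_p\left(A_\eta^{-1}X^Ty,\ \sigma^2A_\eta^{-1}\right),\\
\sigma^2\mid\beta,\eta&\sim\text{Inverse-Gamma}\left(\frac{\nu+p}2,\ \frac{\|y-X\beta\|^2+\sum_k\eta_k\|D_k\beta\|^2+2\xi}2\right).
\end{align*}
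Each $\eta_k$ is a constant multiple of one of the variables $1/\tau^2$, $1/w^2$, $1/\gamma^2$ of \citet{vats}, so these are the samplers studied there. We write $t_{\rm std}(M,\epsilon)$ for their mixing time.

\section{A Lower Bound for All Gaussian Augmentations}\label{sec:lower}

With moments taken under $F$, define
\begin{equation}\label{eq:kappa}
a_k=\E\|D_k\theta\|,\qquad Q=\sum_{k=1}^K\frac{D_k^TD_k}{a_k},\qquad \kappa=\max_{u\ne0}\frac{\Var(u^T\theta)}{u^TQ^{-1}u}.
\end{equation}
None of these involves $\eta$. The matrix $Q$ is the prior precision of $\theta$ in the standard augmentation at the value $\eta_k=1/a_k$. The next theorem says that no mixture has components that are, on average, much wider than this precision allows.

\begin{theorem}\label{thm:cov}
Under \eqref{eq:assume}, every Gaussian augmentation satisfies, in the positive semidefinite order,
\[
\E\left[\Cov(\theta\mid\eta,\sigma^2)\right]\preceq C\psi\log(\nu+p)\,Q^{-1}.
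\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:cov}. \end{proof}

\begin{theorem}\label{thm:lower}
Under \eqref{eq:assume}, every Gaussian augmentation $\Pi$ satisfies
\[
t_\Pi(4,1/4)\ge c\left(\frac{\kappa}{\psi\log(\nu+p)}+\frac{\nu+p}{\nu}\right).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The idea behind Theorem~\ref{thm:cov} is that wide normal components force the moment generating function of $\theta$ to be large in two opposite directions, while a kink in the penalty keeps it small in at least one of them. The difficulty is that many kinks, each too weak to matter alone, may act together. We control their joint effect with a transport inequality and \eqref{eq:kls}. The resulting bound does not depend on $K$.

\begin{remark}
The proof of Theorem~\ref{thm:lower} looks only at $(\beta,\sigma^2)$. The bound therefore holds even if convergence is required only of this marginal. The second term is the effect identified by \citet{rs}, and the theorem shows that no change of $\eta$ removes it.
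\end{remark}

\begin{remark}
Lemma~\ref{lem:moments} gives $\kappa\le C(\nu+p)$, and $\kappa$ can be of order $n$ when $p=2$. Take two singleton groups, $\lambda=1$, $\alpha=\xi=0$, $y=\Lambda e_1$, and $X=(y,y)$. As $\Lambda\to\infty$, the pair $(\rho,s)=(\rho,\theta_1-\theta_2)$ converges in distribution to the law with density proportional to $\rho^{n-1}e^{-\max\{\rho,|s|\}}$, under which $\Var\,s\ge cn^2$. Since $a_1+a_2\le n+2$ by Lemma~\ref{lem:moments}, we get $\kappa\ge cn$ for large $\Lambda$. Every Gaussian augmentation then needs $cn/\log n$ iterations, although the drift rate of \citet{vats} equals $1/2$ for $n\ge4$.
\end{remark}

\begin{remark}\label{rem:blocked}
Suppose the augmentation comes from a model of the form \eqref{eq:model} and $(\beta,\sigma^2)$ is updated as one block, as in \citet{jin}. Then the mixing time with $M=4$ and $\epsilon=1/4$ is at least $c\kappa/\{\psi\log(\nu+p)+p/\nu\}$; see Appendix~\ref{app:lower}. Thus Theorem~\ref{thm:lower} extends to these samplers when $p\le\nu$.
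\end{remark}

\section{Near-Optimality of the Standard Samplers}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume} and let $L=\log\{(\nu+p+K)M/\epsilon\}$. Then
\begin{equation}\label{eq:upper}
t_{\rm std}(M,\epsilon)\le C\left(\psi\kappa L^3+\frac{\nu+p}\nu\right)L .
\end{equation}
Consequently, with the infimum taken over all Gaussian augmentations of the same posterior,
\begin{equation}\label{eq:optimal}
t_{\rm std}(M,\epsilon)\le C\psi^2L^5\,\inf_\Pi t_\Pi(4,1/4).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper} for \eqref{eq:upper}. Combining it with Theorem~\ref{thm:lower} gives \eqref{eq:optimal}. \end{proof}

\begin{remark}
The two sides of \eqref{eq:optimal} refer to the same data set. The factor between them is free of $X$, $y$, $\xi$, the tuning parameters, and the group sizes.
\end{remark}

This factor cannot be replaced by a constant, and the logarithm in Theorem~\ref{thm:lower} cannot be removed.

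\begin{theorem}\label{thm:example}
Let $n=p$, $\alpha=\xi=p^5$, $X=p^2(I_p-\mathbf 1\mathbf 1^T/p)$, and $y_j=p(2j-p-1)$. Consider the fused lasso with $\lambda_1=\lambda_2=1$, the group lasso with singleton groups and $\lambda=1$, or the sparse group lasso with singleton groups and $\lambda_1=\lambda_2=1/2$. For all large $p$,
\[
\kappa\ge c\log p\qquad\text{and}\qquad t_{\rm std}(4,1/4)\ge c\log p,
\]
while some Gaussian augmentation $\Pi$ has $t_\Pi(4,1/4)=1$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:example}. \end{proof}

\section{Discussion}\label{sec:discussion}

When one of the standard samplers mixes slowly from a warm start, a different mixing prior can reduce the number of iterations by at most a polylogarithmic factor. A larger gain requires leaving the class of Section~\ref{sec:background}. Candidates include a non-normal update for $\beta$, moves other than draws from the full conditionals, and blocking $\sigma^2$ with $\beta$ when $p$ is much larger than $n$.

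Our comparison counts iterations and ignores their cost. The fast augmentation in Theorem~\ref{thm:example} depends on the data and is not proposed as an algorithm. Theorem~\ref{thm:upper} concerns warm starts, so it does not cover the default starting values of \citet{vats}. Finally, the largest possible gain lies between the first and fifth powers of $\log(\nu+p)$, and we have not determined its order.

\appendix

\section{Preliminaries}

We use the following known results. Linear images of log-concave vectors are log-concave, and $s\vee t$ denotes $\max\{s,t\}$. Norms of matrices are Frobenius norms.

\begin{itemize}
\item[(F1)] Let $w$ have a log-concave density, $D\ne0$, $r=\|Dw\|$, and $a=\E r$. Then $\E r^2\le Ca^2$ \citep{borell}, and $\Pr(r\le ta)\le Ct$ for all $t>0$ \citep{latala}.

\item[(F2)] A log-concave density on $\real$ with standard deviation $\ell$ is at most $1/\ell$, and puts mass at most $e^{1-R}$ farther than $R\ell$ from its mean \citep{lv}. Its value at the $t$-quantile is concave in $t$ \citep{bobkov}.

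\item[(F3)] If $s$ has density $e^{-V}$ on an interval and $V''>0$, then $\Var\,s\le\E[1/V''(s)]$ \citep{bl}.

\item[(F4)] If \eqref{eq:kls} holds and $\Cov(w)=I$, then every $1$-Lipschitz $g$ satisfies $\Pr(|g-\E g|>t)\le Ce^{-ct/\sqrt\psi}$ \citep{gm}.

\item[(F5)] Let $\pi\propto e^{-V}$ with $V:\real^p\to\real$ convex. For any distribution $\pi'$ with a density,
\[
\inf\E\left[V(\theta')-V(\theta)-\nabla V(\theta)^T(\theta'-\theta)\right]\le\KL(\pi'\|\pi),
\]
where the infimum is over couplings of $\theta\sim\pi$ and $\theta'\sim\pi'$. See \citet{bobled} and \citet[Proposition 1]{cordero}.

\item[(F6)] Let $\pi$ have a smooth positive log-concave density on $\real^d$, $d\ge2$. Let $g\ne0$ almost everywhere, with $\E g=0$ and $\E[|g|(1+\|w\|)]<\infty$. Then $\pi$ is a mixture of log-concave densities on nondegenerate intervals $I$ of lines, called needles, with $\E_Ig=0$. Moreover, a single $1$-Lipschitz function on $\real^d$ is an arclength parameter on almost every needle \citep[Theorems 1.4 and 1.5]{klartag17}.

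\item[(F7)] Let $\pi\propto e^{-V}$ with $V$ smooth and convex on $\real^d$ with bounded Hessian, and let $\mathcal L=\Delta-\nabla V^T\nabla$, which is self-adjoint in $L^2(\pi)$. For $\varphi$ in its domain,
\[
\E\|\nabla^2\varphi\|^2+\E[\nabla\varphi^T\nabla^2V\,\nabla\varphi]\le\E(\mathcal L\varphi)^2 .
\]
Also $\|\nabla e^{t\mathcal L}h\|\le(2t)^{-1/2}$ everywhere if $|h|\le1$ \citep[Chapter 3 and Section 4.7]{bgl}.
\end{itemize}

For any augmentation, let $P_\beta$, $P_\eta$, and $P_\sigma$ denote conditional expectation given the two variables other than the one in the subscript. These are orthogonal projections in $L^2(\Pi)$, whose norm we write as $\|\cdot\|_2$.

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:moments}
We have $\sum_ka_k\le\nu+p$, and $\E(u^T\theta)^2\le C(\nu+p)\,u^TQ^{-1}u$ for all $u$.
\end{lemma}
\begin{proof}
The integral of $t^{p+1}f(t\theta,t\rho)$ does not depend on $t$. Differentiating at $t=1$ gives
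\[
\E\left[\|\rho y-X\theta\|^2+2\xi\rho^2+\Phi(\theta)\right]=\nu+p,
\]
which implies the first claim. By (F1), $\E[\theta^TQ\theta]=\sum_k\E r_k^2/a_k\le C\sum_ka_k$. Now use $(u^T\theta)^2\le(u^TQ^{-1}u)(\theta^TQ\theta)$.
\end{proof}

The next proof uses the forward and backward martingale decomposition of \citet{lz}. It applies although the full scan is not reversible.

\begin{lemma}\label{lem:test}
For every Gaussian augmentation and every nonzero linear function $g$ of $(\theta,\rho)$,
\[
t_\Pi(4,1/4)\ge\frac{c\,\Var\,g}{\E\,\Var(g\mid\eta,\sigma^2)+\E g^2/(\nu+p)} .
\]
\end{lemma}
\begin{proof}
Let $t=t_\Pi(4,1/4)$, which we may assume is finite, and put
\[
\mathcal J=\|g-P_\beta g\|_2^2+\|g-P_\eta g\|_2^2+\|g-P_\sigma g\|_2^2 .
\]
Let $Z_0\sim\Pi$, let $Z_j$ be the state after $j$ single updates, and let $P_j$ be the projection for update $j$. Since $P_jg$ depends only on the variables held fixed, $g_j:=P_jg(Z_{j-1})=P_jg(Z_j)$. This variable equals both $\E[g(Z_j)\mid Z_0,\dots,Z_{j-1}]$ and $\E[g(Z_{j-1})\mid Z_j,\dots,Z_{3t}]$. Each sum in
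\[
g(Z_{3t})-g(Z_0)=\sum_{j=1}^{3t}\{g(Z_j)-g_j\}-\sum_{j=1}^{3t}\{g(Z_{j-1})-g_j\}
\]
therefore has orthogonal terms, and $\E\{g(Z_{3t})-g(Z_0)\}^2\le4t\mathcal J$.

Conditioning $g(Z_0)$ to lie below its lower quartile gives a $4$-warm start. From this start, $g(Z_{3t})$ exceeds the median of $g$ with probability at least $1/4$. By (F2), the quartile and the median are at least $\sqrt{\Var\,g}/4$ apart. Hence
\begin{equation}\label{eq:jump}
4t\mathcal J\ge\Var\,g/256 .
\end{equation}

It remains to bound $\mathcal J$. The first term is $\E\,\Var(g\mid\eta,\sigma^2)$ and the second is zero. Given $\beta$, the density of $\rho$ is $\rho^{\nu+p-1}$ times a log-concave function, so $\Var(\rho\mid\beta)\le\E[\rho^2\mid\beta]/(\nu+p-1)$ by (F3). As $g$ is $\rho$ times a function of $\beta$,
\[
\|g-P_\sigma g\|_2^2=\E\,\Var(g\mid\beta,\eta)\le\E\,\Var(g\mid\beta)\le\E g^2/(\nu+p-1).\qedhere
\]
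\end{proof}

\section{Proof of the Lower Bound}

\subsection{Exponential Tilts}

Let $\mu$ be a finite measure on an index set $\Omega$. Let $d_\omega\in\real^p\setminus\{0\}$ be bounded and measurable in $\omega$, and put
\[
x_\omega=d_\omega^T\theta,\qquad\Psi(\theta)=\int|x_\omega|\,d\mu .
\]
In this subsection $\pi\propto e^{-W-\Psi}$ is a probability density on $\real^p$, where $W:\real^p\to\real$ is convex, and $a_\omega=\E_\pi|x_\omega|$. The first lemma says that moving mass across the hyperplanes $x_\omega=0$ is costly.

\begin{lemma}\label{lem:cross}
If $\pi'$ is a log-concave density, then
\begin{equation}\label{eq:cross}
\int\E_{\pi'}|x_\omega|\,\{\pi'(x_\omega>0)-\pi(x_\omega>0)\}^2\,d\mu\le C\,\KL(\pi'\|\pi).
\end{equation}
For every bounded measurable function $b$ on $\Omega$,
\begin{equation}\label{eq:sign}
\Var_\pi\left(\int b_\omega\sgn x_\omega\,d\mu\right)\le C\int\frac{b_\omega^2}{a_\omega}\,d\mu .
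\end{equation}
\end{lemma}
\begin{proof}
Couple $\theta\sim\pi$ with $\theta'\sim\pi'$ and write $x'_\omega=d_\omega^T\theta'$. Since $W$ is convex, the cost in (F5) is almost surely at least
\[
\int(|x'_\omega|-x'_\omega\sgn x_\omega)\,d\mu=2\int|x'_\omega|\,1\{x_\omega x'_\omega<0\}\,d\mu .
\]
The event $\{x_\omega x'_\omega<0\}$ has probability at least $\delta_\omega=|\pi'(x_\omega>0)-\pi(x_\omega>0)|$. Suppose that the numbers $a'_\omega$ satisfy $\pi'(|x_\omega|\le ta'_\omega)\le Ct$ for all $t$. Then $|x'_\omega|\ge\delta_\omega a'_\omega/(2C)$ on a part of this event of probability at least $\delta_\omega/2$. By (F5),
\[
\int a'_\omega\delta_\omega^2\,d\mu\le C\,\KL(\pi'\|\pi).
\]
By (F1) we may take $a'_\omega=\E_{\pi'}|x_\omega|$ when $\pi'$ is log-concave, and this is \eqref{eq:cross}.

For \eqref{eq:sign}, let $g$ be $\int b_\omega\sgn x_\omega\,d\mu$ minus its mean, and let $\pi'=(1+sg)\pi$ with $s>0$ so small that $|sg|\le1/2$. As $\pi'\le2\pi$, we may take $a'_\omega=a_\omega$. Also $\KL(\pi'\|\pi)\le s^2\Var\,g$ and $\delta_\omega=s|\Cov(g,\sgn x_\omega)|/2$. Thus $\int a_\omega\Cov(g,\sgn x_\omega)^2d\mu\le C\Var\,g$. By the Cauchy--Schwarz inequality,
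\[
\Var\,g=\int b_\omega\Cov(g,\sgn x_\omega)\,d\mu\le\left(C\,\Var\,g\int\frac{b_\omega^2}{a_\omega}\,d\mu\right)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tilt}
Suppose that $\E_\pi e^{\Psi/2}<\infty$ and that $\pi(x_\omega>0)\le1/2$ for all $\omega$. Let $u=\int d_\omega\,d\mu$. If $\pi$ is a mixture of normal distributions whose covariance matrices have average $S$, then
\[
u^TSu\le C\psi\,\E_\pi\Psi .
\]
\end{lemma}
\begin{proof}
Put $\zeta=u^T\theta$, so that $|\zeta|\le\Psi$. For $0\le t\le1/4$ let $\pi_t\propto e^{t\zeta}\pi$. This density has the same form as $\pi$, with $W-t\zeta$ in place of $W$. The moment assumption justifies the differentiations in $t$ below. Define
\[
a_\omega(t)=\E_t|x_\omega|,\qquad m_\omega(t)=\E_tx_\omega,\qquad z_\omega(t)=\E_t\sgn x_\omega,
\]
and, suppressing the argument $t$ inside integrals,
\[
B(t)=\int a_\omega\,d\mu,\qquad A(t)=\int(a_\omega-z_\omega m_\omega)\,d\mu,\qquad N(t)=\E_t\zeta-\E_0\zeta .
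\]
Then $N'(t)=\Var_t\zeta\ge0$. By Jensen's inequality, $\KL(\pi_t\|\pi)=t\E_t\zeta-\log\E_0e^{t\zeta}\le tN(t)$. We will show that $N(t_0)\le18B(0)$ for some $t_0$ of order $1/\psi$.

First we bound $B+N$ in terms of $A$. Writing $x^\pm$ for positive and negative parts,
\[
a_\omega-z_\omega m_\omega=(1-z_\omega)\E_tx_\omega^++(1+z_\omega)\E_tx_\omega^-\ge0 .
\]
If $z_\omega\le1/2$, this gives $a_\omega+m_\omega=2\E_tx_\omega^+\le4(a_\omega-z_\omega m_\omega)$. If $z_\omega>1/2$, then $\pi_t(x_\omega>0)-\pi(x_\omega>0)>1/4$. By \eqref{eq:cross}, the integral of $a_\omega+m_\omega\le2a_\omega$ over such $\omega$ is at most $CtN(t)$. Since $\int m_\omega\,d\mu=N(t)+\E_0\zeta\ge N(t)-B(0)$, we obtain
\begin{equation}\label{eq:BN}
B(t)+N(t)\le B(0)+4A(t)+CtN(t).
\end{equation}

Next we bound the growth of $A$. Differentiation gives $A'(t)=\Cov_t(g_1-g_2,\zeta)$, where
\[
g_1=\int(|x_\omega|-z_\omega x_\omega)\,d\mu,\qquad g_2=\int m_\omega\sgn x_\omega\,d\mu .
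\]
As $|m_\omega|\le a_\omega$, \eqref{eq:sign} for $\pi_t$ yields $\Var_tg_2\le CB(t)$. The gradient $\nabla g_1=\int(\sgn x_\omega-z_\omega)d_\omega\,d\mu$ has mean zero under $\pi_t$. Let $\Sigma_t=\Cov_t\theta$. Apply \eqref{eq:kls}, then \eqref{eq:sign} to each coordinate of $\Sigma_t^{1/2}\nabla g_1$, and then (F1):
\[
\Var_tg_1\le\psi\,\E_t\|\Sigma_t^{1/2}\nabla g_1\|^2\le C\psi\int\frac{d_\omega^T\Sigma_td_\omega}{a_\omega}\,d\mu=C\psi\int\frac{\Var_tx_\omega}{a_\omega}\,d\mu\le C\psi B(t).
\]
Therefore $|A'(t)|\le C\{\psi B(t)N'(t)\}^{1/2}$.

Fix $t_0\le1/4$ and let $R=\max_{t\le t_0}\{B(t)+N(t)\}$, which is finite. Since $A(0)\le2B(0)$, the Cauchy--Schwarz inequality gives, for $t\le t_0$,
\[
A(t)\le2B(0)+C\sqrt{\psi R}\sqrt{tN(t)}\le2B(0)+C\sqrt{\psi t_0}\,R .
\]
By \eqref{eq:BN}, $R\le9B(0)+C(\sqrt{\psi t_0}+t_0)R$. Taking $t_0=c/\psi$ with $c$ small gives $R\le18B(0)$.

Finally, let $m$ and $\Sigma$ be the mean and covariance of a random component of the mixture. By Jensen's inequality,
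\[
\log\E_0e^{t_0\zeta}=\log\E\exp\left\{t_0u^Tm+\tfrac12t_0^2u^T\Sigma u\right\}\ge t_0\E_0\zeta+\tfrac12t_0^2u^TSu .
\]
On the other hand, $\log\E_0e^{t_0\zeta}-t_0\E_0\zeta=\int_0^{t_0}N(t)\,dt\le18t_0B(0)$. Thus $u^TSu\le36B(0)/t_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}\label{app:cov}

Let $S=\E[\Cov(\theta\mid\eta,\sigma^2)]$. We first show that, for every $J\subseteq\{1,\dots,K\}$ and all unit vectors $b_k$,
\begin{equation}\label{eq:weak}
u^TSu\le C\psi\sum_{k\in J}a_k,\qquad\text{where } u=\sum_{k\in J}D_k^Tb_k .
\end{equation}
For a suitable multiple $\mu_k$ of the uniform measure on the unit sphere containing $b_k$, we have $\|z\|=\int|s^Tz|\,\mu_k(ds)$. Differentiating at $z=b_k$ gives $b_k=\int\sgn(s^Tb_k)\,s\,\mu_k(ds)$. Let $\Omega$ consist of the pairs $\omega=(k,s)$ with $k\in J$, let $\mu$ be the sum of the $\mu_k$, and put $d_\omega=D_k^Ts$. After discarding a null set, $d_\omega\ne0$ and
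\[
\sum_{k\in J}r_k=\int|d_\omega^T\theta|\,d\mu,\qquad u=\int\varepsilon_\omega d_\omega\,d\mu,\qquad\varepsilon_\omega\in\{-1,1\}.
\]

Fix $\rho$ and let $\pi$ be the conditional density of $\theta$. For almost every $\rho$, it is a normal mixture with average covariance $S_\rho=\E[\Cov(\theta\mid\eta,\sigma^2)\mid\rho]$. Change the signs of both $d_\omega$ and $\varepsilon_\omega$ where necessary, so that $\pi(d_\omega^T\theta>0)\le1/2$. Let $\Omega_\pm=\{\varepsilon_\omega=\pm1\}$, and define $u_\pm$ and $\Psi_\pm$ by integrating $d_\omega$ and $|d_\omega^T\theta|$ over $\Omega_\pm$.

The functions $\Phi-\Psi_\pm$ are convex and nonnegative, and $\E_\pi e^{\Phi/2}<\infty$ by \eqref{eq:post}. So Lemma~\ref{lem:tilt} applies to each of $\Omega_\pm$. Since $u=u_+-u_-$,
\[
u^TS_\rho u\le2u_+^TS_\rho u_++2u_-^TS_\rho u_-\le C\psi\sum_{k\in J}\E[r_k\mid\rho].
\]
Averaging over $\rho$ proves \eqref{eq:weak}.

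Now let $v=S^{1/2}z$ with $\|z\|=1$, and put $t_k=\|D_kv\|/a_k$. Since $vv^T\preceq S\preceq\Cov\,\theta$, (F1) gives $\|D_kv\|^2\le\E r_k^2\le Ca_k^2$. Hence $t_k\le C_0$ for an absolute constant $C_0\ge1$. For $t>0$, let $J=\{k:t_k>t\}$ and $G(t)=\sum_{k\in J}a_k$. With $b_k=D_kv/\|D_kv\|$, \eqref{eq:weak} gives
\[
tG(t)\le\sum_{k\in J}\|D_kv\|=u^Tv\le(u^TSu)^{1/2}\le\{C\psi G(t)\}^{1/2}.
\]
Thus $G(t)\le C\psi/t^2$, and $G(t)\le\nu+p$ by Lemma~\ref{lem:moments}. Splitting the following integral at $t=(\nu+p)^{-1/2}$,
\[
v^TQv=\sum_ka_kt_k^2=\int_0^{C_0}2tG(t)\,dt\le C\psi\log(\nu+p).
\]
This bounds the largest eigenvalue of $S^{1/2}QS^{1/2}$, which equals that of $Q^{1/2}SQ^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Apply Lemma~\ref{lem:test} to $g=u^T\theta$, where $u$ attains the maximum in \eqref{eq:kappa}. By Theorem~\ref{thm:cov} and Lemma~\ref{lem:moments}, the denominator is at most $C\psi\log(\nu+p)\,u^TQ^{-1}u$. Hence $t_\Pi(4,1/4)\ge c\kappa/\{\psi\log(\nu+p)\}$.

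Next take $g=\rho$, for which $\Var(g\mid\eta,\sigma^2)=0$. The distribution of $\rho$ is the same in all augmentations. In the standard one, integrating out $\theta$ shows that $\rho$ given $\eta$ is a multiple of a $\chi_\nu$ variable. For $\nu\ge2$ we have $\E\chi_\nu^2=\nu$ and $c\le\Var\,\chi_\nu\le1$. Thus $\Var\,\rho\ge\E\,\Var(\rho\mid\eta)\ge c\,\E\rho^2/\nu$, and Lemma~\ref{lem:test} gives $t_\Pi(4,1/4)\ge c(\nu+p)/\nu$. Averaging the two bounds proves the theorem. \qed

\medskip
For Remark~\ref{rem:blocked}, note that in any model \eqref{eq:model}, $\rho$ given $\eta$ is again a multiple of $\chi_\nu$, and $\E[\theta\mid\eta,\rho]$ is $\rho$ times a function of $\eta$. Hence $\E\,\Var(u^T\theta\mid\eta)\le u^TSu+\E(u^T\theta)^2/\nu$. The proof of \eqref{eq:jump} applies to a scan of two updates, with $\mathcal J=\E\,\Var(u^T\theta\mid\eta)$. Theorem~\ref{thm:cov} and Lemma~\ref{lem:moments} then give the stated bound.

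\section{Proof of the Upper Bound}\label{app:upper}

\subsection{A Weighted Poincar\'e Inequality}

The standard sampler takes short steps where some $r_k$ is much smaller than its mean. The next lemma limits the effect of these regions.

\begin{lemma}\label{lem:trace}
Let $w$ have a smooth positive log-concave density on $\real^{p+1}$ and identity covariance. Let $r=\|Dw\|$ with $D\ne0$, let $a=\E r$, and let $0<\delta\le1/4$. For every bounded, continuously differentiable, vector-valued function $Z$,
\[
\E\frac{\|Z\|^2}{r\vee\delta a}\le\frac{C\log^3(1/\delta)}a\left(\E\|Z\|^2+\psi\,\E\|\nabla Z\|^2\right)+\frac\delta a\sup\|Z\|^2 .
\]
\end{lemma}
\begin{proof}
Apply (F6) to $g=r-a$, and call the $1$-Lipschitz arclength parameter $s$. On a needle $I$, let $s$ have density $f_I$ and standard deviation $\ell$. Put $R=C_1\log(1/\delta)$. Call a point of $I$ \textit{good} if $\ell\le R\sqrt\psi$ and $|s-\E_Is|\le R\ell$.

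Since $f_I\le1/\ell$, each needle puts mass at least $1/2$ on $\{|s-\E s|\ge\ell/4\}$. By (F4), the needles with $\ell>R\sqrt\psi$ therefore have total mass at most $Ce^{-cR}$. Together with (F2), this shows that the points that are not good have probability at most $\delta^2$ when the absolute constant $C_1$ is large. They contribute at most the last term of the bound. The points with $r\ge a/2$ contribute at most $2\E\|Z\|^2/a$.

Consider a needle with a good point $s_1$ at which $r<a/2$. Along its line, $r^2=A^2(s-s_0)^2+r_0^2$ for some $A\ge0$, $s_0$, and $r_0$. In particular $r$ is $A$-Lipschitz, so
\[
a=\E_Ir\le a/2+A\,\E_I|s-s_1|\le a/2+A(R+1)\ell .
\]
Hence $A\ge ca/(R\ell)$. Since $r\ge A|s-s_0|$,
\begin{equation}\label{eq:hardy}
\int_{r<a/2}\frac{ds}{r\vee\delta a}\le\frac{C\log(1/\delta)}A\le\frac{CR^2\ell}a .
\end{equation}

Put $\zeta=\|Z\|^2$. Let $s$ lie below the median of $f_I$, and let $q$ be the upper quartile. By (F2), $q-s\ge\ell/4$ and $f_I(q)\ge\sup f_I/4$, so $f_I\ge f_I(s)/4$ on $[s,q]$. Also $\zeta(s)\le(q-s)^{-1}\int_s^q\zeta+\int_s^q|\zeta'|$. Points above the median are treated symmetrically, and we get
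\[
\sup_s\zeta(s)f_I(s)\le16\,\E_I\zeta/\ell+4\,\E_I|\zeta'| .
\]
Multiply by \eqref{eq:hardy} and use $\ell\le R\sqrt\psi$. The points of this needle with $r<a/2$ contribute at most $(CR^3/a)(\E_I\zeta+\sqrt\psi\,\E_I|\zeta'|)$. Finally, $\sqrt\psi\,|\zeta'|\le\|Z\|^2+\psi\|\nabla Z\|^2$. Average over the needles.
\end{proof}

\begin{lemma}\label{lem:poincare}
Let $0<\delta\le1/4$, $\rho_0>0$, and $\tilde r_k=r_k\vee\delta a_k$. Let $h:\real^{p+1}\to[-1,1]$ be Lipschitz, with $\nabla_\theta h=\sum_kD_k^Tg_k$ and $\partial_\rho h=g_0$ almost everywhere. Suppose that $g_0=0$ for $\rho\le\rho_0$, and that $\sum_k\tilde r_k\|g_k\|^2$ and $\rho^2g_0^2$ are bounded. Then, under $F$,
\[
\Var\,h\le C\psi\kappa\log^3(1/\delta)\,\E\sum_k\tilde r_k\|g_k\|^2+\frac C\nu\E[\rho^2g_0^2]+K\delta .
\]
\end{lemma}
\begin{proof}
We first smooth the density \eqref{eq:post}. Let $0<\varepsilon<\min\{\rho_0,1\}$. In $-\log f$, replace each $r_k$ by $(r_k^2+\varepsilon^2)^{1/2}$. Replace $-\log\rho$ by a smooth convex function on $\real$, with bounded second derivative, that agrees with it for $\rho\ge\varepsilon$. The resulting potential $V$ is as in (F7).

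Since $\nu>1$, $e^{-V}$ converges pointwise to the right side of \eqref{eq:post}, extended by zero, as $\varepsilon\to0$. It is dominated by the same expression with $(1+|\rho|)^{\nu-1}$ in place of $\rho^{\nu-1}$. So the distributions converge in total variation, and $a_k$ and $\kappa$ converge. It thus suffices to prove the inequality for the smoothed distribution, with its own $a_k$ and $\kappa$.

Change coordinates linearly so that $w=(\theta,\rho)$ has identity covariance, and regard $D_k$ and $\rho$ as linear maps of $w$. Then \eqref{eq:kappa} reads
\begin{equation}\label{eq:Qbound}
\sum_k\|D_kz\|^2/a_k\le\kappa\|z\|^2\quad\text{for all } z\in\real^{p+1}.
\end{equation}
Let $v=\Var\,h$, $\varphi=(\psi^{-1}-\mathcal L)^{-1}(h-\E h)$, and $Z=\nabla\varphi$. By elliptic regularity, $Z$ is continuously differentiable. By \eqref{eq:kls}, the spectrum of $-\mathcal L$ on functions of mean zero lies in $[1/\psi,\infty)$. The spectral theorem gives
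\[
\E[\nabla h^TZ]\ge v/2,\qquad\E\|Z\|^2\le\psi v,\qquad\E(\mathcal L\varphi)^2\le v .
\]
Let $Z_0$ be the value of the linear map $\rho$ at the vector $Z$. Where $\rho>\rho_0$, we have $Z^T\nabla^2V\,Z\ge(\nu-1)Z_0^2/\rho^2$. Hence (F7) and the formula $\varphi=\int_0^\infty e^{-t/\psi}e^{t\mathcal L}(h-\E h)\,dt$ give
\[
\E\|\nabla Z\|^2\le v,\qquad\E\left[Z_0^2\rho^{-2}1\{\rho>\rho_0\}\right]\le\frac v{\nu-1},\qquad\sup\|Z\|^2\le2\psi .
\]
Apply Lemma~\ref{lem:trace} to each $D_kZ$, sum over $k$, and use \eqref{eq:Qbound}:
\[
\sum_k\E\frac{\|D_kZ\|^2}{\tilde r_k}\le C\psi\kappa\log^3(1/\delta)\,(v+K\delta).
\]
If $v\le K\delta$ there is nothing to prove. Otherwise, apply the Cauchy--Schwarz inequality to $\nabla h^TZ=\sum_kg_k^TD_kZ+g_0Z_0$ to get
\[
\frac v2\le\left(C\psi\kappa\log^3(1/\delta)\,v\,\E\sum_k\tilde r_k\|g_k\|^2\right)^{1/2}+\left(\frac{v\,\E[\rho^2g_0^2]}{\nu-1}\right)^{1/2}.
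\]
Divide by $\sqrt v$, square, and use $\nu-1\ge\nu/2$.
\end{proof}

\subsection{Proof of \eqref{eq:upper}}

We derive a weak Poincar\'e inequality for the sampler; see \citet{andrieu} for this method. A Poincar\'e inequality for the target is also used to control an augmented sampler by \citet{chen}.

Let $g$ be a function of $(\beta,\eta,\sigma^2)$ with $|g|\le1$. Let $e$ be the largest of $\|g-P_\beta g\|_2$, $\|g-P_\eta g\|_2$, and $\|g-P_\sigma g\|_2$. Put $h_1=P_\sigma g$, $h_2=P_\beta h_1$, and $h_3=P_\eta h_2$. These functions are bounded by one, and $\|g-h_i\|_2\le ie$ because the projections are contractions. Moreover $h_3=H(r_1,\dots,r_K,\rho)$, where
\[
H(r,\rho)=\int h_2(\eta,\rho)\prod_kq_{r_k}(\eta_k)\,d\eta .
\]

We bound the derivatives of $H$. By \eqref{eq:ig}, $\partial H/\partial r_k$ is the covariance of $h_2$ with $1-r_k\eta_k$ under $\prod_k q_{r_k}$. These scores are independent with variances $1/r_k$. By Bessel's inequality, $G(r,\rho):=\sum_kr_k(\partial H/\partial r_k)^2$ is at most the variance of $h_2$ under $\prod_k q_{r_k}$. Thus
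\[
G\le1,\qquad\E G\le\|h_2-h_3\|_2^2\le25e^2 .
\]
Similarly, $h_2$ is the integral of $h_1(\beta,\eta)$ against $N_p(A_\eta^{-1}X^Ty,\rho^{-2}A_\eta^{-1})$, whose score in $\rho$ has variance $2p/\rho^2$. So $\rho^2(\partial_\rho h_2)^2\le2p\,\Var(h_1\mid\eta,\rho)$. By Jensen's inequality, $G_0(r,\rho):=\rho^2(\partial_\rho H)^2/(2p)$ satisfies
\[
G_0\le1,\qquad\E G_0\le\|h_1-h_2\|_2^2\le9e^2 .
\]

Fix $0<\delta\le1/4$, let $\rho_0$ be the $\delta$-quantile of $\rho$, and put $h=H(\tilde r,\rho\vee\rho_0)$. By (F1), the truncations are inactive outside an event of probability $CK\delta$. Hence $\|h-h_3\|_2^2\le CK\delta$, and truncation changes $\E G$ and $\E G_0$ by at most $CK\delta$. The function $h$ meets the conditions of Lemma~\ref{lem:poincare} with
\[
g_k=\frac{\partial H}{\partial r_k}\,\frac{D_k\theta}{r_k}\,1\{r_k>\delta a_k\},\qquad g_0=\partial_\rho H\,1\{\rho>\rho_0\},
\]
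where the derivatives are evaluated at the truncated arguments. At those arguments, $\sum_k\tilde r_k\|g_k\|^2\le G$ and $\rho^2g_0^2\le2pG_0$. Since $\Var\,g\le2\|g-h\|_2^2+2\Var\,h$, we conclude that
\begin{equation}\label{eq:wpi}
\Var\,g\le T\left(\frac{e^2}3+K\delta\right),\qquad T=C\left(\psi\kappa\log^3(1/\delta)+\frac{\nu+p}\nu\right)\ge1 .
\end{equation}

Let $\Pi_0$ be $M$-warm. Let $g^{(t)}\in[0,1]$ be $1/M$ times the density of $\Pi_0P^t$ relative to $\Pi$, and let $v_t=\Var\,g^{(t)}$. The function $g^{(t+1)}$ is obtained from $g^{(t)}$ by applying the three projections in turn. The squared norms of the three increments sum to $v_t-v_{t+1}$. The distance from $g^{(t)}$ to the range of any one projection is at most the sum of the three norms. So $e^2\le3(v_t-v_{t+1})$ for $g=g^{(t)}$, and \eqref{eq:wpi} gives
\[
v_{t+1}\le(1-1/T)v_t+K\delta,\qquad\text{whence}\qquad v_t\le\exp(-t/T)+TK\delta .
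\]
We have $\kappa\le C(\nu+p)$ by Lemma~\ref{lem:moments}, and $\psi\le C\log(p+2)$. Thus $\delta=\exp(-C_2L)$, with a large absolute constant $C_2$, makes $TK\delta\le\epsilon^2/M^2$. For $t\ge2TL$ we get $\|\Pi_0P^t-\Pi\|_{TV}\le M\sqrt{v_t}/2\le\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

\subsection{The Posterior}

Let $b_j=(2j-p-1)/p$, so that $y=p^2b$. Write $\beta=b+s\mathbf 1+z$ with $z\perp\mathbf 1$. The density of $(\beta,\rho)$ is proportional to
\[
\gamma(\rho)\exp\left\{-\tfrac12\rho^2p^4\|z\|^2-\rho\Phi(\beta)\right\},\qquad\gamma(\rho)=\rho^{\nu+p-1}e^{-p^5\rho^2}.
\]
In all three models, $\Phi(\beta)$ differs from $\Phi(b+s\mathbf 1)$ by at most $3\sqrt p\|z\|\le3/p+p^2\|z\|^2$. The $b_j$ are the midpoints of $p$ equal cells of $[-1,1]$. The midpoint rule for $\int_{-1}^1|x+s|\,dx$ is exact on all but one cell, so
\[
\Phi(b+s\mathbf 1)=\Phi(b)+pU(s)+O(1/p),\qquad U(s)=\begin{cases}s^2/2,&|s|\le1,\\ |s|-1/2,&|s|>1.\end{cases}
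\]
Uniformly in $\beta$ and in $\rho\in[1/2,2]$, the exponent above is therefore
\begin{equation}\label{eq:exponent}
-\rho\Phi(b)-\rho pU(s)-\tfrac12\{1+O(p^{-2})\}\rho^2p^4\|z\|^2+O(1/p),
\end{equation}
where $\Phi(b)=O(p)$.

Integrating out $\beta$, the density of $\rho$ on $[1/2,2]$ is proportional to $\gamma(\rho)\rho^{1/2-p}e^{-\rho\Phi(b)}$, up to a factor $1+o(1)$. The logarithm of this function has derivative $O(p)$ at $1$ and second derivative at most $-2p^5$. As the density of $\rho$ is log-concave, $|\rho-1|\le p^{-2}$ with probability $1-o(1)$.

On this window, \eqref{eq:exponent} equals $-\Phi(b)-\{1+O(p^{-2})\}\{pU(s)+p^4\|z\|^2/2\}+O(1/p)$. Let $\bar\gamma$ be $\gamma$ restricted to the window and normalized. For a large constant $C$, let $\phi(\beta)$ be the normal density proportional to $\exp\{-(1+Cp^{-2})(ps^2+p^4\|z\|^2)/2\}$. We have $U(s)\le s^2/2$, $\int e^{-pU}\sim\int e^{-ps^2/2}$, and $\{1+O(p^{-2})\}^p\to1$. Hence the posterior density satisfies
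\begin{equation}\label{eq:dominate}
f(\beta,\rho)\ge\{1-o(1)\}\,\phi(\beta)\bar\gamma(\rho)\quad\text{everywhere}.
\end{equation}

\subsection{A Fast Augmentation}

We first show that a continuous integrable function $R$ on $\real^p$ that is bounded below by a positive multiple of a normal density is a mixture of normal densities. Choose a continuous cutoff $0\le\chi\le1$ of compact support with $\int R\chi\ge\frac34\int R$. For large $m$, the convolution of $R\chi/3$ with $N_p(0,I/m)$ is at most $R/2$. This holds within distance one of the support by uniform convergence, and elsewhere by comparing normal tails. Subtracting the convolution leaves a function with the same properties and at most $3/4$ of the mass, and we repeat. If $R$ depends measurably on a parameter, so does the construction, provided we take the first admissible $\chi$ from a fixed sequence and the least admissible integer $m$.

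Let $\varepsilon=1/36$ and $R=f-(1-\varepsilon)\phi\bar\gamma$. By \eqref{eq:dominate}, $R\ge\varepsilon f/2$ for large $p$. So $R(\cdot,\rho)$ is a normal mixture for each $\rho$. Let $\eta=0$ label the component $(1-\varepsilon)\phi\bar\gamma$, and otherwise let $\eta$ be the mean and variance of a component of $R$. This defines a Gaussian augmentation $\Pi$. Given $\eta=0$, the variables $\beta$ and $\rho$ are independent.

Draw $(\beta^*,\rho^*)\sim\phi\bar\gamma$ in advance, and use these values for the updates of $\beta$ and $\rho$ whenever the current $\eta$ is zero. Every update preserves $4$-warmness. From a $4$-warm start, $\eta$ is thus zero both before and after its first update with probability at least $1-8\varepsilon$. On that event the first scan ends at $(\beta^*,0,\rho^*)$, whose distribution is within $\varepsilon$ of $\Pi$. As $9\varepsilon=1/4$, we have $t_\Pi(4,1/4)=1$.

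\subsection{The Standard Sampler}

Let $g=\mathbf 1^T\theta/p=\rho s$. By \eqref{eq:dominate}, $\Var\,g\ge c/p$, and the medians of $|g|$ and $|\theta_j|$ are at most $Cp^{-1/2}$ and $C(|b_j|+p^{-1/2})$. By (F1),
\begin{equation}\label{eq:exmoments}
\E g^2\le C/p,\qquad\E|\theta_j|\le C(|b_j|+p^{-1/2}).
\end{equation}
Put $u_j=1/\E|\theta_j|$, so that $\sum_ju_j\ge cp\log p$. In each model $Q\succeq\operatorname{diag}(u)$, and hence $u^TQ^{-1}u\le\sum_ju_j$. By \eqref{eq:dominate}, $\Var(u^T\theta)\ge c(\sum_ju_j)^2/p$. Thus $\kappa\ge c\log p$.

In each model $A_\eta\succeq X^TX+\operatorname{diag}(w)$. Here $w_j$ is the latent variable attached to $|\theta_j|$; in the sparse group lasso it is one quarter of the sum of the two such variables. Given $\theta$, the $w_j$ are independent with Laplace transforms $\exp\{|\theta_j|-(\theta_j^2+2t)^{1/2}\}$. Let $W=\sum_jw_j$. The vector $\mathbf 1/p-w/W$ is orthogonal to $\mathbf 1$ and has norm at most one. So for all $v$,
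\[
|\mathbf 1^Tv|/p\le\Big(W^{-1}\sum_jw_jv_j^2\Big)^{1/2}+p^{-2}\|Xv\|\le(W^{-1}+p^{-4})^{1/2}(v^TA_\eta v)^{1/2}.
\]
That is, $\Var(g\mid\eta,\sigma^2)\le W^{-1}+p^{-4}$.

Let $N=\lfloor\frac12\log_2p\rfloor$. For $0\le i<N$, the set $J_i=\{j:2^{-i-1}<b_j\le2^{-i}\}$ has $m_i\ge c2^{-i}p$ elements. Let $W_i=\sum_{j\in J_i}w_j$, and let $\bar r_i$ be the average of $|\theta_j|$ over $J_i$. Since $r-\sqrt{r^2+2t}$ is concave in $r$,
\[
\E[W_i^{-1}\mid\theta]=\int_0^\infty\E[e^{-tW_i}\mid\theta]\,dt\le\int_0^\infty e^{m_i(\bar r_i-\sqrt{\bar r_i^2+2t})}\,dt=\frac{\bar r_i}{m_i}+\frac1{m_i^2}.
\]
By \eqref{eq:exmoments}, $\E\bar r_i\le C2^{-i}$, so $\E W_i^{-1}\le C/p$. The inequality between harmonic and arithmetic means gives $\E W^{-1}\le N^{-2}\sum_i\E W_i^{-1}\le C/(p\log p)$. The denominator in Lemma~\ref{lem:test} is thus at most $C/(p\log p)$, and $t_{\rm std}(4,1/4)\ge c\log p$. \qed

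\end{document}
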